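\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\dN}{{\mathbb N}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calM}{{\cal M}}
\newcommand{\calU}{{\cal U}}
\newcommand{\Mdet}{{\cal M}_{\rm det}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ind}{{\bf 1}}

\title{Responding to Samples of a Mixed Strategy\\ in Continuous-Time Matching Pennies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
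Rainer and Solan showed that in continuous-time Matching Pennies, a player who knows her opponent's mixed strategy with delay can obtain a payoff arbitrarily close to 1. We ask what she can secure when she is only shown $n\geq 1$ pure strategies drawn independently from it. The answer is $1-\frac{1}{2(n+1)}$ if the opponent does not react to the play, and $1-\frac{1}{n+1}$ if the opponent reacts along an arbitrary deterministic time grid. For random grids it lies between $1-\frac{3}{2(n+1)}$ and $1-\frac{1}{n+1}$. The loss doubles because good responses cannot be arranged in one sequence: for every sequence of mixed strategies with delay and every $\ep>0$, some pure strategy with delay holds infinitely many of them to $\frac12+\ep$.
\end{abstract}

\noindent\textbf{Keywords:} Continuous-time games, strategies with delay, Matching Pennies, learning from samples.

\section{Introduction}

In a game in continuous time, the ability of the players to react has to be restricted if strategies are to determine a play, see Simon and Stinchcombe (1989) and Bergin and MacLeod (1993). One such restriction is delay: a player observes the past only at the points of a time grid. Random strategies with delay were used under Isaacs' condition by Cardaliaguet (2007) and Cardaliaguet and Rainer (2009). Without that condition, a value was obtained by Buckdahn, Li, and Quincampoix (2013), who impose a common grid whose mesh goes to 0, and by S\^{\i}rbu (2014), who lets the players mix at every instant.

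Rainer and Solan (2023) showed that randomization gives no protection when each player selects her own grid. In their guessing game, Aqua draws a random two-valued function of time, and Bard, who knows its law, predicts most of it from its recent past. In their Matching Pennies game, where Aqua may also react to Bard, Bard has a response to every mixed strategy that matches Aqua almost all the time. If Bard knows nothing about Aqua's strategy, the roles are reversed, and she secures only 0.

In this paper we study how far the assumption that Bard knows Aqua's strategy can be weakened. Bard first commits to a rule. Aqua then selects a mixed strategy, and Bard is shown $n\geq 1$ pure strategies drawn independently from it. She plays against a further independent draw.

In the guessing game, Bard's optimal loss is $\frac{1}{2(n+1)}$, for a simple reason. Every function has a speed, and it suffices to be faster. Bard fails only when the new function is the fastest of the $n+1$, and then she can still toss a coin.

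Our main result is that in Matching Pennies, against mixed strategies with a deterministic grid, the optimal loss is exactly $\frac{1}{n+1}$. Thus one sample secures $\frac12$ and two secure $\frac23$, with no bound on the number of times at which Aqua reacts. Against strategies with random grids we prove that the loss is between $\frac{1}{n+1}$ and $\frac{3}{2(n+1)}$, and we leave its exact value open.

The source of the factor 2 is that being fast enough no longer suffices. We show that for every sequence of strategies of Bard, Aqua has a strategy that holds infinitely many of them to about $\frac12$. She plays a function whose oscillations accumulate, designed so that Bard cannot profit from it without disclosing how far along the sequence she is, and she uses this information at her next grid point. More precisely, when Aqua's grid has $m$ equal blocks, a family of responses with $d\leq m$ successively large parameters secures at most $\frac12+\frac{d}{2m}$, and this bound is sharp. On Bard's side, we show how to combine the samples at random so that, among any $n+1$ pure strategies, all but two are beaten with the help of the remaining $n$.

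To our knowledge these questions have not been studied before, but several of our tools are borrowed. Guessing by the recent majority is the idea of Rainer and Solan (2023). The leave-one-out argument is standard in learning theory, see Haussler, Littlestone, and Warmuth (1994). The closest work there is Ben-David, Hrube\v{s}, Moran, Shpilka, and Yehudayoff (2017), who cover a random integer by the sample maximum and derive error bounds $\frac{k}{n+1}$ from monotone compression schemes of size $k$. Our analysis of the guessing game is essentially their case $k=1$. The comparison of increasing functions through interval partitions, used in Lemma~\ref{lem:pair}, comes from set theory, see Blass (2010).

Section~\ref{sec:guess} treats the guessing game. Section~\ref{sec:mp} states the results for Matching Pennies, which are proved in Sections~\ref{sec:bard} and~\ref{sec:aqua}. Section~\ref{sec:records} shows that sampled strategies cannot be replaced by records of past play.

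\section{The Guessing Game with Samples}
\label{sec:guess}

A \emph{control} is a measurable function $u:[0,1)\to\{-1,1\}$, defined up to a null set. We endow the set $\calU$ of controls with the distance $\rho(u,v)=\Leb(\{u\neq v\})$. When Aqua plays $u$ and Bard plays $v$, Bard's \emph{loss} is $\rho(u,v)$, and her payoff is
\[ 1-\rho(u,v)=\frac12+\frac12\int_0^1 uv. \]
Fix $n\geq1$. The guessing game with $n$ samples is played as follows.
\begin{enumerate}
\item Bard announces a measurable, possibly randomized, rule that she will follow in the last step.
\item Aqua selects a probability distribution on $\calU$.
\item Nature draws $u_1,\dots,u_n,u$ independently from this distribution, and shows $u_1,\dots,u_n$ to Bard.
\item Bard selects a partition of $[0,1)$ into finitely many intervals. On each of them in turn she selects $v$, after observing $u$ on the earlier ones.
\end{enumerate}

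The \emph{dyadic intervals of level $l$} are the intervals $[k2^{-l},(k+1)2^{-l})$, and a control \emph{has level $l$} if it is constant on each of them. Let $c_l(u)$ be the control of level $l$ that is equal, on each such interval, to the more common value of $u$ on the preceding one. It is 1 on the first interval and in case of a tie. Then
\begin{equation}
\label{eq:copy}
\lim_{l\to\infty}\rho(c_l(u),u)=0,\qquad \forall u\in\calU.
\end{equation}
Indeed, $c_l(u)$ is the shift by $2^{-l}$ of a best approximation of $u$ of level $l$. These approximations converge to $u$, and translations are continuous in $L^1$.

We start with Bard's rule. Fix $\lambda\in\dN$, and let $\ell(u)$ be the least $l\geq\lambda$ such that $\rho(c_{l'}(u),u)\leq2^{-\lambda}$ for all $l'\geq l$. Bard sets $l=\max_j\ell(u_j)$ and plays $c_l(u)$. If her accumulated loss exceeds $2^{-\lambda}$ at some multiple of $2^{-l}$, she tosses a fair coin and plays its outcome until the end. This happens only if $\ell(u)>\max_j\ell(u_j)$, which by symmetry has probability at most $\frac1{n+1}$. Her expected loss is therefore at most $2^{1-\lambda}+\frac1{2(n+1)}$.

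We turn to Aqua. Let $\nu_N$ be the law of a control that takes independent fair signs on the dyadic intervals of level $N$. If such an interval has no point of Bard's partition in its interior, its sign is independent of her guess there. Hence, if Bard's partition has a random number $K$ of intervals, her payoff against $\nu_N$ is at most $\frac12+\E[\min\{1,K2^{-N}\}]$, which tends to $\frac12$ as $N\to\infty$.

Given Bard's rule, $\ep\in(0,\frac12)$, and $M\in\dN$, we can thus choose $N_1<\dots<N_M$ successively, so that for $i\geq2$ Bard's payoff against $\nu_{N_i}$ is at most $\frac12+\ep$ when her samples come from the uniform mixture of $\nu_{N_1},\dots,\nu_{N_{i-1}}$. Aqua selects the uniform mixture of all $M$ distributions. As $M\to\infty$, the probability that the index of $u$ exceeds the indices of all samples tends to $\frac1{n+1}$. Given this event, Bard's expected loss is at least $\frac12-\ep$. We have proved the following.

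\begin{proposition}
\label{prop:guess}
In the guessing game with $n\geq1$ samples, the supremum of the payoffs that Bard can secure is $1-\frac1{2(n+1)}$.
\end{proposition}

\section{The Matching Pennies Game with Samples}
\label{sec:mp}

We keep the payoffs of Section~\ref{sec:guess}, and allow both players to react.

\begin{definition}[strategies]
A \emph{pure strategy} consists of a grid $0=t_0<\dots<t_m=1$ and a Borel map $\sigma:\calU\to\calU$ such that, for each $k<m$, the restriction of $\sigma(v)$ to $[0,t_{k+1})$ depends only on the restriction of $v$ to $[0,t_k)$. The intervals $[t_k,t_{k+1})$ are its \emph{blocks}, and $m(\sigma)$ is their number.
\end{definition}

\begin{definition}[mixed strategies]
A \emph{mixed strategy} assigns a pure strategy $\sigma_\omega$ to each point $\omega$ of a probability space, so that the grid is measurable in $\omega$ and $(\omega,v)\mapsto\sigma_\omega(v)$ is measurable. We denote by $\calM$ the class of mixed strategies, and by $\Mdet$ the class of those whose grid does not depend on $\omega$.
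\end{definition}

The players randomize independently. A mixed strategy $\mu$ of Aqua and a mixed strategy $\beta$ of Bard induce a random play $(u,v)$, by induction along the union of the two grids (Rainer and Solan, 2023, Proposition 3.5). We denote Bard's expected payoff by $\gamma(\mu,\beta)$, and the random number of blocks of $\beta$ by $m(\beta)$. We will repeatedly use the following observation.
\begin{enumerate}
\item[(O)] On the event that a player's grid does not meet the interior of an interval $J$, her control on $J$ is a function of her own randomization and of the play before $J$. This event and this function are independent of any coins that the other player first uses in $J$.
\end{enumerate}

\begin{definition}[rules]
A \emph{rule with $n$ samples} is a map $L$ that assigns a pure strategy of Bard to $n$ pure strategies of Aqua and an independent random element. We require that when the $n$ strategies are drawn independently from a mixed strategy $\mu$, the outcome is a mixed strategy, denoted $L[\mu]$. For $\calC\subseteq\calM$, set
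\[ V_n(\calC)=\sup_L\,\inf_{\mu\in\calC}\gamma(\mu,L[\mu]). \]
\end{definition}

In words, Bard receives complete descriptions of $n$ pure strategies, including their grids. Aqua selects her mixed strategy, including its grid, after learning Bard's rule. The guessing game is the case in which Aqua has a single block.

\begin{theorem}
\label{thm:samples}
For every $n\geq1$,
\[ V_n(\Mdet)=1-\frac1{n+1},\qquad\qquad 1-\frac{3}{2(n+1)}\leq V_n(\calM)\leq1-\frac1{n+1}. \]
\end{theorem}

\begin{remark}
Rainer and Solan (2023) play on $[0,\infty)$ with a discount rate $r$. The time change $t\mapsto1-e^{-rt}$ turns their game into ours, except that grids then accumulate at 1. Freezing a strategy at time $1-\ep$ makes its grid finite and changes payoffs by at most $\ep$, so Theorem~\ref{thm:samples} holds for the discounted game as well. The class $\calM$ corresponds to their mixed strategies, and $\Mdet$ to the random strategies with delay discussed in their Remark 3.4.
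\end{remark}

The upper bounds rest on a result that does not involve samples. For $H\subseteq\dN$, let $[H]^d$ be the collection of subsets of $H$ with $d$ elements. We think of $A\in[H]^d$ as a list of $d$ parameters, each much larger than the previous one.

\begin{theorem}
\label{thm:families}
Let $1\leq d\leq m$ and $\ep>0$.
\begin{enumerate}
\item[(a)] For every infinite $H\subseteq\dN$ and every family $(\beta_A)_{A\in[H]^d}$ of mixed strategies of Bard, there are a mixed strategy $\mu$ with $m$ equal blocks and an infinite $H'\subseteq H$ such that
\[ \gamma(\mu,\beta_A)\leq\frac12+\frac{d}{2m}+\ep,\qquad\forall A\in[H']^d. \]
\item[(b)] There are an infinite $H\subseteq\dN$ and a family $(\beta_A)_{A\in[H]^d}$ such that, for every mixed strategy $\mu$ with $m$ equal blocks and every infinite $H'\subseteq H$, some $A\in[H']^d$ satisfies $\gamma(\mu,\beta_A)\geq\frac12+\frac d{2m}-\ep$.
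\end{enumerate}
\end{theorem}

By \eqref{eq:copy}, the single sequence $(c_l)$ has a payoff that tends to 1 against every choice of Aqua in the guessing game. In Matching Pennies no sequence does better than coin tossing.

\begin{corollary}
For every sequence $(\beta_N)$ of mixed strategies of Bard and every $\ep>0$, Aqua has a pure strategy $\sigma$ such that $\gamma(\sigma,\beta_N)\leq\frac12+\ep$ for infinitely many $N$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:families}(a), with $d=1$ and $m$ large, gives $\mu=(\sigma_\omega)$ with $\liminf_N\gamma(\mu,\beta_N)<\frac12+\ep$. By Fatou's Lemma, $\liminf_N\gamma(\sigma_\omega,\beta_N)<\frac12+\ep$ for some $\omega$.
\end{proof}

\section{Bard's Responses}
\label{sec:bard}

For a pure strategy $\sigma$ of Aqua and $l\in\dN$, let $F_\sigma(l)$ be the least integer larger than $l$ such that
\[ \rho\bigl(c_{l'}(\sigma(w)),\sigma(w)\bigr)\leq2^{-l}\quad\mbox{for all $l'\geq F_\sigma(l)$ and all controls $w$ of level $l$.} \]
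It is finite by \eqref{eq:copy}, because there are finitely many controls of level $l$. It is nondecreasing in $l$, and $F_{\sigma_\omega}(l)$ is measurable in $\omega$ for every mixed strategy. An interval $[x,y]$ with endpoints in $\dN$ is \emph{long for $\sigma$} if $y\geq F_\sigma(x)$. By monotonicity, an interval that contains a long interval is long.

Given a finite set $\Lambda=\{\lambda_0<\dots<\lambda_p\}\subset\dN$ and an integer $R\geq\lambda_p$, define a mixed strategy $\beta_{\Lambda,R}$ of Bard, whose grid consists of the multiples of $2^{-R}$, as follows. Set $\tau_0=0$.
\begin{itemize}
\item For $i=1,\dots,p$, Bard plays $c_{\lambda_i}(u)$ on $[\tau_{i-1},\tau_i)$. Here $\tau_i$ is the first multiple of $2^{-\lambda_i}$ at which her loss since $\tau_{i-1}$ exceeds $2^{-\lambda_{i-1}}$, and $\tau_i=1$ if there is none.
\item From $\tau_p$ on, she plays independent fair signs on the dyadic intervals of level $R$.
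\end{itemize}

\begin{lemma}
\label{lem:list}
Let $\sigma$ be a pure strategy with grid $t_0<\dots<t_m$, and let $0\leq k\leq m$. If at least $k$ of the intervals $[\lambda_{i-1},\lambda_i]$ are long for $\sigma$, then
\[ 1-\gamma(\sigma,\beta_{\Lambda,R})\leq3\cdot2^{-\lambda_0}+\frac{1-t_k}{2}+m2^{-R}. \]
If $k=m$, then $1-\gamma(\sigma,\beta_{\Lambda,R})\leq3\cdot2^{-\lambda_0}$.
\end{lemma}

\begin{proof}
The loss before $\tau_p$ is at most $\sum_{i=1}^p(2^{-\lambda_{i-1}}+2^{-\lambda_i})\leq3\cdot2^{-\lambda_0}$. By (O), the expected loss after $\tau_p$ is at most $\frac12(1-\tau_p)+m2^{-R}$, and it is 0 if $\tau_p=1$. It remains to show that $\tau_p\geq t_k$.

Suppose that $[\lambda_{i-1},\lambda_i]$ is long and that $\tau_{i-1}\in[t_j,t_{j+1})$. Let $w$ agree with Bard's control before $\tau_{i-1}$ and be 1 afterwards. Then $w$ has level $\lambda_{i-1}$. On $[0,t_{j+1})$ we have $u=\sigma(w)$, and hence also $c_{\lambda_i}(u)=c_{\lambda_i}(\sigma(w))$. Since $\lambda_i\geq F_\sigma(\lambda_{i-1})$, the controls $u$ and $c_{\lambda_i}(u)$ differ there on a set of measure at most $2^{-\lambda_{i-1}}$. Therefore $\tau_i\geq t_{j+1}$. Thus each long interval completes at least one more block, until time 1 is reached.
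\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:families}(b)]
Choose $\lambda_0$ with $4\cdot2^{-\lambda_0}\leq\ep/2$. Let $H$ be the set of integers larger than $\lambda_0$, and let $\beta_A=\beta_{\{\lambda_0\}\cup A,\,m+\max A}$. Given $\mu=(\sigma_\omega)$ and $H'$, choose $\lambda_1<\dots<\lambda_d$ successively in $H'$ so that $\prob(F_{\sigma_\omega}(\lambda_{i-1})>\lambda_i)\leq\frac{\ep}{2d}$, and set $A=\{\lambda_1,\dots,\lambda_d\}$. With probability at least $1-\ep/2$, Lemma~\ref{lem:list} applies with $k=d$. Bard's expected loss is therefore at most $\frac12(1-\frac dm)+\ep$.
\end{proof}

We now build $\Lambda$ from the samples. Fix $n\geq1$ and $\lambda_0\in\dN$, set
\[ \ep=4\cdot2^{-\lambda_0},\qquad \delta=\frac{2^{-\lambda_0}}{4n}, \]
and choose $K\in\dN$ with $(1-\delta)^K\leq\delta$. The \emph{gaps} of a pure strategy $\sigma$ are the intervals $[x_k,x_{k+1}]$, where $x_0=\lambda_0$ and $x_{k+1}=F_\sigma(F_\sigma(x_k))$. Every gap of $\sigma$ is long for $\sigma$.

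\begin{lemma}
\label{lem:pair}
For any two pure strategies $\sigma,\sigma'$, infinitely many gaps of $\sigma$ are long for $\sigma'$, or infinitely many gaps of $\sigma'$ are long for $\sigma$.
\end{lemma}

\begin{proof}
Suppose that only finitely many gaps of $\sigma'$ are long for $\sigma$. Let $[x,F_\sigma(F_\sigma(x))]$ be a gap of $\sigma$, and let $[y_0,y_1]$ and $[y_1,y_2]$ be the consecutive gaps of $\sigma'$ with $y_0\leq x<y_1$. If $x$ is large, neither is long for $\sigma$, so that
\[ y_1<F_\sigma(y_0)\leq F_\sigma(x),\qquad y_2<F_\sigma(y_1)\leq F_\sigma(F_\sigma(x)). \]
The gap of $\sigma$ then contains $[y_1,y_2]$, and so it is long for $\sigma'$.
\end{proof}

Let $T(\sigma',\sigma)$ be the right endpoint of the $2Km(\sigma)$-th gap of $\sigma'$ that is long for $\sigma$, and $\infty$ if there is no such gap. By Lemma~\ref{lem:pair}, at least one of $T(\sigma',\sigma)$ and $T(\sigma,\sigma')$ is finite. On the samples $\sigma_1,\dots,\sigma_n$, Bard's rule $L$ acts as follows.
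\begin{enumerate}
\item Set $T^*=\max_{j\neq k}\min\{T(\sigma_j,\sigma_k),T(\sigma_k,\sigma_j)\}$, with $T^*=\lambda_0$ if $n=1$.
\item Mark each gap of each sample independently with probability $\delta$.
\item Let $\Lambda$ be the set of integers in $[\lambda_0,T^*]$ that lie in the interior of no marked gap. Play $\beta_{\Lambda,R}$ with $R=T^*+\max_jm(\sigma_j)$.
\end{enumerate}
The pair $(\Lambda,R)$ is a random variable with countably many values, so $L$ is a rule. Note that $\min\Lambda=\lambda_0$. Marks are rare because one marked gap of one sample may swallow many useful gaps of another.

\begin{lemma}
\label{lem:merge}
Fix the samples, and let $\sigma$ be a pure strategy.
\begin{enumerate}
\item[(i)] If $T(\sigma_j,\sigma)\leq T^*$ for some $j$, the expected loss of $L$ against $\sigma$ is at most $\ep$.
\item[(ii)] If $m(\sigma)\leq\max_jm(\sigma_j)$, it is at most $\frac12+\ep$.
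\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=m(\sigma)$. Part (ii) follows from Lemma~\ref{lem:list} with $k=0$, since then $m2^{-R}\leq2^{-\lambda_0}$.

For (i), split the first $2Km$ gaps of $\sigma_j$ that are long for $\sigma$ into $2m$ consecutive groups of $K$. The convex hulls of the groups lie in $[\lambda_0,T^*]$ and have disjoint interiors. Call a group \emph{good} if one of its gaps is marked and both endpoints of its hull are in $\Lambda$. Each endpoint is interior to no gap of $\sigma_j$ and to at most one gap of every other sample. A group therefore fails to be good with probability at most $(1-\delta)^K+2(n-1)\delta\leq2n\delta$. By Markov's inequality, with probability at least $1-4n\delta=1-2^{-\lambda_0}$ there are at least $m$ good groups.

The hull of a good group contains two consecutive elements of $\Lambda$ that enclose one of its marked gaps, and the interval between them is long for $\sigma$. When there are $m$ good groups, Lemma~\ref{lem:list} thus applies with $k=m$. The expected loss is at most $3\cdot2^{-\lambda_0}+2^{-\lambda_0}=\ep$.
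\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:samples}]
Let $\sigma_0,\dots,\sigma_n$ be pure strategies. Apply $L$ to all of them except $\sigma_i$. Denote by $T_i^*$ the resulting value of $T^*$, and by $e_i$ the expected loss against $\sigma_i$. Call $i$ \emph{covered} if $T(\sigma_j,\sigma_i)\leq T_i^*$ for some $j\neq i$.

Among any three indices one is covered. Indeed, name them $i,j,k$ so that $T(\sigma_j,\sigma_i)$ is the least of the six values of $T$ on their ordered pairs. Then
\[ T(\sigma_j,\sigma_i)\leq\min\{T(\sigma_j,\sigma_k),T(\sigma_k,\sigma_j)\}\leq T_i^*. \]
Hence at most two indices are not covered, and by Lemma~\ref{lem:merge}(i) all others satisfy $e_i\leq\ep$.

If all the grids coincide, Lemma~\ref{lem:merge}(ii) applies to every index, so that $\sum_ie_i\leq1+(n+1)\ep$. In general it applies to all indices but at most one, so that $\sum_ie_i\leq\frac32+(n+1)\ep$. When $\sigma_0,\dots,\sigma_n$ are drawn independently from $\mu$, each $e_i$ has expectation $1-\gamma(\mu,L[\mu])$. Dividing by $n+1$ and letting $\lambda_0\to\infty$ gives both bounds.
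\end{proof}

\section{Aqua's Probes}
\label{sec:aqua}

We first describe what Aqua does within one block, which we rescale to $[0,1)$. Fix $\eta>0$.

\begin{definition}[probes]
A \emph{window of order $l$} is an interval $w=[t,t+2^{-l})\subseteq[0,1)$. A \emph{probe} is a finite or countable family of disjoint windows. It is \emph{$N$-fine} if all its windows have order at least $N$, and they leave uncovered a set of measure at most $2^{-N}$.
\end{definition}

To play a probe, Aqua divides each window of order $l$ into $4^l$ equal \emph{cells}, and plays independent fair signs on all cells. Outside the windows she plays 1. Bard \emph{wins} the window $w$ if $\int_wuv>\eta\,\Leb(w)$, and we denote this event by $W_w$. Let $Z$ be the total length of the windows that Bard wins, plus the measure of the uncovered set. Then
\begin{equation}
\label{eq:Z}
\int_0^1uv\leq\eta+Z.
\end{equation}
Let $Q_j$ be the event that Bard wins no window of order $j$ or more.

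Every mixed strategy of Bard a.s.\ wins only finitely many windows. Indeed, her grid meets the interior of finitely many of them. By (O) and Chebyshev's inequality, the probability that she wins a given window of order $l$ while her grid misses its interior is at most $\eta^{-2}4^{-l}$. There are at most $2^l$ windows of order $l$, so the Borel--Cantelli Lemma applies.

For an infinite $H\subseteq\dN$ and a bounded function $\varphi$ on $[H]^e$, we write $\lim_H\varphi$ and $\limsup_H\varphi$ for the limit and upper limit of $\varphi(C)$ as $\min C\to\infty$ with $C\in[H]^e$. For $e=0$ both stand for $\varphi(\emptyset)$. Ramsey's Theorem (Ramsey, 1930) states that every map from $[H]^e$ to a finite set is constant on $[H']^e$ for some infinite $H'\subseteq H$. Together with a diagonal argument, it implies that any countably many bounded functions have limits along a common infinite $H'\subseteq H$. These limits persist along every infinite subset of $H$ that is contained in $H'$ up to finitely many elements.

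An \emph{array on $H$} consists of an integer $e\geq0$ and, for each $C\in[H]^e$, a mixed strategy $\beta_C$ of Bard together with an event $D_C$ in its probability space. We write $\prob_C$ and $\E_C$ for probability and expectation when $\beta_C$ plays against a given probe.

The next lemma is the main step. It says that, in the limit, Bard cannot gain much without also winning windows of arbitrarily high order.

\begin{lemma}
\label{lem:probe}
Given finitely many arrays on an infinite set $H$, $\delta>0$, and $N\in\dN$, there are an $N$-fine probe and an infinite $H'\subseteq H$ such that each of the arrays satisfies
\[ {\limsup}_{H'}\ \E_C\bigl[Z\,\ind_{D_C\cap Q_j}\bigr]\leq3\delta,\qquad\forall j\in\dN. \]
\end{lemma}

\begin{proof}
Let $s$ be the number of arrays. Choose an integer $r>s/\delta$, and then $l_0\geq N$ with $2r2^{-l_0}\leq\delta$. We lay windows from left to right, in \emph{rounds}, while shrinking an infinite subset of $H$. All limits are taken along the current subset. When the windows laid so far cover $[0,t)$, let $Q_j(t)$ be the event that Bard wins none of those that have order $j$ or more. This event increases with $j$ and decreases with $t$. Since Bard's strategies do not anticipate, it does not depend on the windows laid later.

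Each round starts with the current order equal to $l_0$. Suppose that $[0,t)$ is covered and the current order is $l$. If $t+2^{-l}>1$, the whole construction stops. Otherwise, add the window $w=[t,t+2^{-l})$, and shrink the current set so that the limits
\[ \lim\prob_C(D_C\cap Q_j(t)),\qquad \lim\prob_C(D_C\cap Q_j(t)\cap W_w) \]
exist for all arrays and all $j$. Call $w$ \emph{bad} for an array if the second limit exceeds $\delta$ for some $j$. If $w$ is bad for some array, raise the current order by 1. Otherwise keep it. Then proceed to the next window.

If this goes on forever, the windows of the round accumulate at some $t^*\leq1$. Infinitely many of them are bad, since otherwise their length would eventually be constant. We then pass to an infinite subset of $H$ that is contained, up to finitely many elements, in each set used so far, and along which all the limits $\lim\prob_C(D_C\cap Q_j(t^*))$ exist. A new round starts at $t^*$.

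We claim that the construction stops within $r$ rounds. For each array and each starting point $t$ of a round, put
\[ p(t)=\sup_j\,\lim\prob_C(D_C\cap Q_j(t))\in[0,1]. \]
This quantity is nonincreasing in $t$. Consider an infinite round, from $t_*$ to $t^*$, and an array for which infinitely many of its windows are bad. Fix $j$. The bad windows of a round have distinct orders, so one of these windows, say $w=[t,t')$, has order at least $j$. Choose $j'\geq j$ with $\lim\prob_C(D_C\cap Q_{j'}(t)\cap W_w)>\delta$. The events $Q_j(t^*)$ and $Q_{j'}(t)\cap W_w$ are disjoint, and both are contained in $Q_{j'}(t_*)$. Hence
\[ \lim\prob_C(D_C\cap Q_j(t^*))+\delta\leq p(t_*). \]
As $j$ is arbitrary, $p(t^*)\leq p(t_*)-\delta$. The sum of $p$ over the arrays is initially at most $s$, and it drops by at least $\delta$ in every infinite round. Since $r\delta>s$, the claim follows.

Let $H'$ be the last set. The uncovered part has length less than $2^{-l_0}\leq\min\{\delta,2^{-N}\}$, so the probe is $N$-fine. The bad windows have total length at most $2r2^{-l_0}\leq\delta$. Every other window $w=[t,t')$ satisfies
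\[ {\limsup}_{H'}\ \prob_C(D_C\cap Q_j\cap W_w)\leq\delta \]
for all arrays and all $j$, because $Q_j\subseteq Q_j(t)$. Multiply by $\Leb(w)$ and sum over these windows. Their lengths add up to at most 1, so by Fatou's Lemma they contribute at most $\delta$ to the upper limit in the statement. The bad windows and the uncovered part contribute at most $\delta$ each.
\end{proof}

We now let Aqua react. Divide $[0,1)$ into $m$ equal blocks. A \emph{table} of probes $\pi(b,k)$, for $1\leq b\leq m$ and $k\geq0$, defines a strategy in $\Mdet$ as follows.
\begin{itemize}
\item Aqua's initial \emph{state} is $S_0=0$.
\item In block $b$ she plays the probe $\pi(b,S_{b-1})$, rescaled to that block, with fresh coins.
\item Her new state $S_b$ is the maximum of $S_{b-1}$ and the orders of the windows that Bard won in block $b$. If Bard won infinitely many, which has probability 0, then $S_b=S_{b-1}$.
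\end{itemize}
Call such a strategy \emph{$N$-fine} if all its probes are. By (O), cells whose interior misses Bard's grid contribute 0 to $\E\int uv$. Hence, for every $N$-fine strategy $\mu$ and every mixed strategy $\beta$,
\begin{equation}
\label{eq:fine}
\gamma(\mu,\beta)\leq\frac12+2^{-N}+\E\bigl[\min\{1,m(\beta)2^{-N}\}\bigr].
\end{equation}
For fixed $\beta$, the right-hand side tends to $\frac12$ as $N\to\infty$.

\begin{proposition}
\label{prop:fine}
Theorem~\ref{thm:families}(a) holds. Moreover, for every prescribed $N$, the strategy $\mu$ can be taken $N$-fine.
\end{proposition}

\begin{proof}
Set $\eta=\ep/3$ and $\delta_k=\eta2^{-k-1}$. We construct the table and the set $H'=\{h_1<h_2<\cdots\}$ together. Before step $k\geq0$ we have the probes $\pi(b,k')$ for all $b$ and all $k'<k$, the integers $h_1,\dots,h_k$, and an infinite set $H_k\subseteq H$ whose elements exceed them. Initially $H_0=H$.

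In step $k$ we define $\pi(b,k)$ for $b=1,\dots,m$ in turn. Consider the play against $\beta_A$. States never decrease, so the event $\{S_{b-1}=k\}$, and on this event the play before block $b$, involve only probes that are already defined. Regard Aqua's coins in the earlier blocks as part of Bard's randomization. The behavior of $\beta_A$ in block $b$ then becomes a mixed strategy on that block, which we take to be constant off the event $\{S_{b-1}=k\}$. For each $B\subseteq\{h_1,\dots,h_k\}$ with $|B|\leq d$, these strategies and events form an array, indexed by the sets $C$ of size $d-|B|$ through $A=B\cup C$. Apply Lemma~\ref{lem:probe} to these finitely many arrays, with $\delta_k$ and $N$. This gives $\pi(b,k)$ and shrinks the current infinite set. After $m$ applications we are left with an infinite set $H_k'\subseteq H_k$.

Let $Z_b$ be the variable $Z$ of block $b$, and let $\E_A$ denote expectation against $\beta_A$. Choose $h_{k+1}\in H_k'$ so large that
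\begin{equation}
\label{eq:fusion}
\E_A\bigl[Z_b\,\ind_{\{S_{b-1}=k',\ S_b\leq k\}}\bigr]\leq4\delta_{k'}
\end{equation}
for all $b$, all $k'\leq k$, and all sets $A=B\cup C$ of size $d$ with $B\subseteq\{h_1,\dots,h_{k'}\}$ and $C\subseteq H_k'\cap[h_{k+1},\infty)$. This is possible because there are finitely many triples $(b,k',B)$, and each was treated by Lemma~\ref{lem:probe} in step $k'$. Here we use that on $\{S_{b-1}=k'\}$, the event $\{S_b\leq k\}$ a.s.\ coincides with the event $Q_{k+1}$ of block $b$. Setting $H_{k+1}=H_k'\cap(h_{k+1},\infty)$ completes step $k$.

Let $\mu$ be the strategy defined by the table, and fix $A=\{h_{a_1},\dots,h_{a_d}\}\in[H']^d$. Call block $b$ \emph{exceptional} if $S_{b-1}<a_i\leq S_b$ for some $i$. Along every play at most $d$ blocks are exceptional. We claim that for all $b$ and $k'$,
\[ \E_A\bigl[Z_b\,\ind_{\{S_{b-1}=k',\ b\ \text{is not exceptional}\}}\bigr]\leq4\delta_{k'}. \]
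If some $a_i$ exceeds $k'$, let $a$ be the least one. On $\{S_{b-1}=k'\}$ the block is not exceptional exactly when $S_b\leq a-1$, and the claim is \eqref{eq:fusion} with $k=a-1$. If no $a_i$ exceeds $k'$, then \eqref{eq:fusion} holds with $C=\emptyset$ for every $k\geq k'$, and we let $k\to\infty$.

Sum over $k'$, using $\sum_{k'}\delta_{k'}=\eta$. Apply \eqref{eq:Z} in the blocks that are not exceptional, and $uv\leq1$ in the others. We obtain $\E_A\int_0^1uv\leq\frac dm+5\eta$, and so $\gamma(\mu,\beta_A)\leq\frac12+\frac d{2m}+\ep$.
\end{proof}

In the guessing game, the new function defeats Bard when it is faster than all the samples. We now arrange that the new strategy also defeats her when it is slower than all of them.

\medskip

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:samples}]
Since $\Mdet\subseteq\calM$, it suffices to bound $V_n(\Mdet)$. Fix a rule $L$, $\ep\in(0,\frac12)$, $M\geq2$, and $m\geq M/\ep$. All strategies of Aqua below have $m$ equal blocks.

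By backward induction on $i=M,\dots,1$, we construct infinite sets $H^M\supseteq\dots\supseteq H^1$, and an $N$-fine strategy $\mu_{i,N}$ for each $N\in H^i$. Let $H^M=\dN$, and let $\mu_{M,N}$ be any $N$-fine strategy.

Let $i<M$. For $A=\{N_{i+1}<\dots<N_M\}\subset H^{i+1}$, let $\nu_A$ be the uniform mixture of the strategies $\mu_{j,N_j}$, $j>i$, and set $\beta_A=L[\nu_A]$. Let $N$ be the least element of $H^{i+1}$. Apply Proposition~\ref{prop:fine} to the family $(\beta_A)$ on $H^{i+1}\setminus\{N\}$, with $d=M-i$ and error $\ep/2$. This gives an $N$-fine strategy $\mu_{i,N}$ and an infinite subset. Repeat the same operation with that subset and its least element, and so on. Let $H^i$ be the set of the successive least elements. Since $\frac d{2m}\leq\frac\ep2$,
\begin{equation}
\label{eq:slow}
\gamma(\mu_{i,N},L[\nu_A])\leq\frac12+\ep\qquad\mbox{for all $N\in H^i$ and $A\in[H^i]^{M-i}$ with $N<\min A$.}
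\end{equation}

Next choose $N_1<\dots<N_M$ in $H^1$ by forward induction, and write $\mu_i=\mu_{i,N_i}$. For $i\geq2$, let $\nu_{<i}$ be the uniform mixture of $\mu_1,\dots,\mu_{i-1}$. By \eqref{eq:fine} we can take $N_i$ so large that
\begin{equation}
\label{eq:fast}
\gamma(\mu_i,L[\nu_{<i}])\leq\frac12+\ep.
\end{equation}

Let $\mu\in\Mdet$ be the uniform mixture of $\mu_1,\dots,\mu_M$. Denote by $i_0$ the index of the strategy that Aqua plays, and by $i_1,\dots,i_n$ the indices of the samples. Given that $i_0=i$ and that all sample indices are smaller, the samples are independent draws from $\nu_{<i}$, and \eqref{eq:fast} applies. Given that $i_0=i$ and that all sample indices are larger, the samples are independent draws from $\nu_A$ with $A=\{N_{i+1},\dots,N_M\}$, and \eqref{eq:slow} applies. In both cases Bard's expected loss is at least $\frac12-\ep$.

The events $\{i_0>\max_{j\geq1}i_j\}$ and $\{i_0<\min_{j\geq1}i_j\}$ are disjoint, and the probability of each tends to $\frac1{n+1}$ as $M\to\infty$. Therefore
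\[ \inf_{\mu\in\Mdet}\gamma(\mu,L[\mu])\leq1-\frac{2}{n+1}\Bigl(\frac12-\ep\Bigr), \]
and we let $\ep\to0$.
\end{proof}

\section{Records of Past Play}
\label{sec:records}

The rule of Section~\ref{sec:bard} evaluates each sample on many controls. One may ask whether it would suffice to play against each sample once. Suppose then that Bard plays $n+1$ successive games, numbered $0,\dots,n$, against independent draws from $\mu$. Her strategy in each game depends measurably on her own randomization and on the controls played in the earlier games.

\begin{proposition}
For every $n\geq1$, every such procedure, and every $\ep>0$, there is $\mu\in\Mdet$ against which Bard's expected payoff in the last game is at most $\frac12+2\ep$.
\end{proposition}

\begin{proof}
Use $m\geq n/\ep$ equal blocks, and say that Bard \emph{takes} a block if the average of $uv$ over it exceeds $\ep$. Given integers $s_0,\dots,s_j$, define $\mu_j$ as follows. If Bard has taken $i$ blocks so far, Aqua divides the next block into $s_{\min\{i,j\}}$ equal cells and plays independent fair signs on them.

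Suppose that $s_0,\dots,s_{j-1}$ are chosen. Let $\beta_j$ be the mixed strategy that Bard uses in game $j$ when the earlier games were played against $\mu_0,\dots,\mu_{j-1}$. In a block with $s_j$ cells, the cells whose interior meets her grid contribute at most $m(\beta_j)/s_j$ to the average. By (O), the contributions of the other cells are martingale differences whose total variance is at most $1/s_j$. So for $s_j$ large, the probability that $\beta_j$ takes more than $j$ blocks against $\mu_j$ is at most $\frac\ep{n+1}$.

Unless this happens, $\mu_j$ and $\mu_n$ produce the same play from the same coins. Hence, if Aqua uses $\mu=\mu_n$ in all the games, then with probability at least $1-\ep$ Bard takes at most $n$ blocks in the last one. Her expected payoff there is at most $\frac12+\frac12(\ep+\frac nm)+\ep\leq\frac12+2\ep$.
\end{proof}

\end{document}
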